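# A Square-Root Law for Rollout Horizons in Bayesian Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian offline reinforcement learning (RL) trains a history-dependent agent on rollouts from a posterior over world models. It has been found to need rollouts of hundreds of steps, but the existing explanation concerns one learning rule. We ask what *any* learner can extract from rollouts of horizon $H$ when the agent is deployed for $T$ steps. We first show on four states that no number of rollouts suffices when $H\ll\sqrt T$, and that $\exp(\Omega(T/H))$ rollouts are needed above this threshold. We then prove that the threshold and the exponent are both attained, up to polylogarithmic factors, in two general settings. The first is every posterior on a fixed finite state-action space, using ordinary rollouts. The second is every posterior on $N$ models over *arbitrary* spaces, using branching rollouts, with factors polylogarithmic in $N$. Neither result assumes separation, mixing or smoothness. Both are simulation lemmas for posteriors, which determine how short-horizon errors of an ensemble compound at long horizons.

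## 1 Introduction

Model-based offline RL usually combines short imagined rollouts with uncertainty penalties (Yu et al., 2020). The Bayesian alternative maximizes expected return under a posterior over models, using a policy that adapts to its history (Duff, 2002; Ghosh et al., 2022). Ni et al. (2026) made this alternative competitive by holding one ensemble member fixed for several hundred steps. They attribute the gain to a bootstrapped error that is discounted by $\gamma^H$. They also argue that long rollouts amplify inaccuracies in the posterior.

This leaves two questions. Does the Bayesian principle itself require long rollouts, or could a better learner avoid them? And if an ensemble matches the true posterior over $H$ steps, how wrong can it be over $T$ steps? Both ask how far the $H$-step predictions of a posterior determine its $T$-step predictions.

We answer this question up to polylogarithmic factors. With $T$ the effective horizon, the worst-case number of rollouts needed to find a nearly Bayes-optimal policy is

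$$
\begin{cases}
\infty, & H\lesssim\sqrt T,\\[2pt]
\exp\big(\widetilde\Theta(T/H)\big), & \sqrt T\lesssim H\lesssim T.
\end{cases}
$$

Long rollouts are therefore necessary even without model error or function approximation. The barrier is not $\gamma^H$, however: learning becomes possible near $H=(1-\gamma)^{-1/2}$, where $\gamma^H$ is still almost one.

For a single coin of unknown bias, this behavior is essentially known (Li et al., 2015; Bogdanov et al., 2019), and our lower bound adapts that case. Our main contribution is that **no posterior is much harder than one coin**. Theorem 2 proves this on finite spaces, where the dynamics may keep a rollout from sampling the transitions it needs. Theorem 3 proves it for finite ensembles, with no dependence on the state or action space. Appendix A compares these results with earlier work.

## 2 Background on Bayesian Offline RL

**Models and posteriors.** A world model $m$ maps each pair $x=(s,a)$ to a distribution $m(\cdot\mid x)$ over a reward in $[0,1]$ and a next state. Episodes begin at a fixed state $s_0$. A *posterior* $\mu$ is any distribution over models, and an *ensemble* is a finitely supported one. For a history-dependent policy $\pi$, the Bayesian objective is

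$$
J(\pi;\mu)=(1-\gamma)\,\mathbb E_{m\sim\mu}\,\mathbb E_{\pi,m}\Big[\sum_{t\ge0}\gamma^t r_{t+1}\Big]\in[0,1].
$$

A policy is *$\varepsilon$-optimal* if it comes within $\varepsilon$ of $\sup_\pi J(\pi;\mu)$.

**Two kinds of rollouts.** Each rollout draws a fresh $m\sim\mu$, keeps it fixed, and reveals only transitions.

- An *ordinary* rollout runs a history-dependent policy for $H$ steps from $s_0$.
- A *branching* rollout makes $H$ queries at adaptively chosen, arbitrary pairs $x$. Each is answered by a fresh sample from $m(\cdot\mid x)$.

Branching rollouts include ordinary ones and those started from dataset histories. In bandits the two kinds coincide. A *learner* chooses its rollouts adaptively and then outputs a policy.

**Distances between posteriors.** Let $\delta_H(\mu,\nu)$ be the supremum, over policies, of the total variation distance between the laws of an ordinary rollout under $\mu$ and under $\nu$. Define $\bar\delta_H\ge\delta_H$ likewise for branching rollouts. Truncating the return gives

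$$
|J(\pi;\mu)-J(\pi;\nu)|\le\delta_T(\mu,\nu)+\gamma^T. \tag{1}
$$

**Why the question is specific to Bayesianism.** For two single models, a stepwise coupling gives $\bar\delta_T\le T\bar\delta_1$. Resampling the member at every step (Janner et al., 2019) produces a single model, the ensemble mean. A penalty on the variance of the members' mean predictions depends only on second moments. The resulting conservative objective is thus determined by branching rollouts of horizon two.

## 3 Illustrative Example for Short Rollouts

**The listening problem.** There are two lobby states and two absorbing states, *win* and *lose*. The agent starts in the lobby, and only *win* is rewarded, at $1$ per step. In model $m_{p,b}$, listening moves the agent to the second lobby state with probability $p$ and to the first otherwise. Opening door $b\in\{0,1\}$ leads to *win*, and opening the other door leads to *lose*.

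Let $\Delta=50/\sqrt T$ and $p_i=1/4+i\Delta$ for $0\le i\le n$, where $n\le\sqrt T/100$. For $u\in\{0,1\}$, the ensemble $\mu_u$ draws $i\sim\mathrm{Bin}(n,1/2)$ and sets $p=p_i$ and $b=i+u\bmod 2$. The two ensembles have the same marginal at every state-action pair, so uncertainty penalties and uncertainty-based truncation cannot tell them apart.

**Theorem 1 (Short rollouts fail).** *Let $T\ge10^6$ be an integer, $\gamma=1-1/T$ and $1\le H\le10^{-5}T$. For a suitable $n$:*

1. *$\delta_T(\mu_0,\mu_1)\ge0.9$, and no policy is $0.4$-optimal for both ensembles.*
2. *$\bar\delta_H(\mu_0,\mu_1)\le6\exp(-10^{-5}T/H)$, and $\bar\delta_H(\mu_0,\mu_1)=0$ if $H\le\sqrt T/200$.*

*A learner that returns a $0.4$-optimal policy with probability $3/4$ under each ensemble needs at least $1/(2\bar\delta_H)$ rollouts.*

*Proof.* Take $n=\lfloor\sqrt T/100\rfloor>H$ if $H\le\sqrt T/200$, and $n=\lfloor10^{-5}T/H\rfloor$ otherwise.

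**Step 1: A long episode identifies the door.** Listen $L=\lceil T/100\rceil$ times, estimate $i$, and open the door that $\mu_u$ prescribes. By Chebyshev's inequality, the estimate is wrong with probability at most $1/(L\Delta^2)\le0.04$. This policy wins with probability at least $0.96$ under $\mu_u$ and at most $0.04$ under $\mu_{1-u}$. Its value under $\mu_u$ is at least $0.96\gamma^{L+1}>0.94$. The law of the door that a policy opens depends only on $p$, so every policy has $J(\pi;\mu_0)+J(\pi;\mu_1)\le1$. This proves (1).

**Step 2: A short rollout sees a finite difference.** An event of a branching rollout has probability $f_b(p)$ under $m_{p,b}$, where $f_b$ is a polynomial of degree at most $H$. With $g=f_0-f_1$, its probabilities under the two ensembles differ by

$$
2^{-n}\Big|\sum_i(-1)^i\tbinom ni g(p_i)\Big|\le(\Delta/2)^n\max_{[1/4,3/4]}|g^{(n)}|.
$$

This vanishes if $n>H$. In general, summing over paths gives $|f_b(z)|\le(|z|+|1-z|)^H$ for complex $z$. For $p\in[1/4,3/4]$, the inequality $|p+\zeta|\le p+\operatorname{Re}\zeta+|\zeta|^2/(2p)$ and its analogue for $1-p$ give $|f_b(p+\zeta)|\le e^{3H|\zeta|^2}$. Cauchy's estimate with $|\zeta|^2=n/(6H)$ yields $|g^{(n)}(p)|\le2(6eHn)^{n/2}$. When $Hn\le10^{-5}T$, the difference is therefore at most $2e^{-n}$, which proves (2).

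**Step 3: Consequence for learners.** After $K$ rollouts, the two laws of the output policy differ by at most $K\bar\delta_H$. By (1), success under both requires them to differ by at least $1/2$. ∎

## 4 A Square-Root Law for Rollout Horizons

The example has one continuous parameter, which can be sampled at will. We now show that richer posteriors obey the same law. Throughout, $H$ and $T\ge2$ are integers and $0<\varepsilon\le1/2$.

### 4.1 How Far Do Ordinary Rollouts See?

**Theorem 2 (Arbitrary posteriors).** *Let the state, action and reward sets be finite, and put $d=|\mathcal S|^2|\mathcal A||\mathcal R|$. There is a constant $C_d$ such that, with $\Lambda=C_d\log^{d+1}(T/\varepsilon)$ and $\sqrt{\Lambda T}\le H\le T$, all posteriors $\mu,\nu$ satisfy*

$$
\delta_H(\mu,\nu)\le e^{-\Lambda T/H}\quad\Longrightarrow\quad\delta_T(\mu,\nu)\le\varepsilon .
$$

*Proof sketch.* A long trajectory is a short walk plus many copies of at most $d$ cycles. Suitable roots of the cycle probabilities lie in a simplex for every model. On that simplex, we approximate the likelihood of a long trajectory by likelihoods of short ones. We shrink the cycle counts in stages and freeze each count once it becomes small. Appendix B gives the proof.

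*Remark 1.* The constant does not depend on the transition probabilities. Models may have irreversible actions and rare transitions, and may vary with $T$.

### 4.2 Does the Size of the State Space Matter?

For ordinary rollouts it does, since they cannot see the end of a corridor longer than $H$. Branching removes this dependence.

**Theorem 3 (Arbitrary spaces).** *There is an absolute constant $C$ with the following property. Let $\mu,\nu$ be supported on a set $\mathfrak M$ of $N\ge2$ models over arbitrary measurable spaces. With $\Lambda=C\log^{11}(NT/\varepsilon)$ and $\sqrt{\Lambda T}\le H\le T$,*

$$
\bar\delta_H(\mu,\nu)\le e^{-\Lambda T/H}\quad\Longrightarrow\quad\bar\delta_T(\mu,\nu)\le\varepsilon .
$$

*Proof sketch.* Near each model, a $T$-step probability has a short Taylor expansion. We glue these expansions with a partition of unity built from pairwise binary tests. There are up to $N^2$ tests, too many for one rollout. A linear-dependence argument rewrites the partition so that each term uses only $O(\log N)$ of them. Each remaining test is a single coin. Appendix C gives the proof.

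*Remark 2.* Some dependence on $N$ is unavoidable. Give $T$ arms deterministic binary rewards, drawn uniformly among strings of even parity under $\mu$ and of odd parity under $\nu$. Then $N=2^T$, $\bar\delta_{T-1}=0$ and $\bar\delta_T=1$.

### 4.3 Overall Sample Complexity

**Corollary 1.** *Let $T=\lceil\log(8/\varepsilon)/(1-\gamma)\rceil$. Consider either ordinary rollouts on known finite spaces, or branching rollouts on a known class of $N$ models. Take $\Lambda$ from the corresponding theorem at accuracy $\varepsilon/8$, and let $\sqrt{\Lambda T}\le H\le T$. Some learner uses $\exp(O(\Lambda T/H))$ rollouts and, for every posterior, returns an $\varepsilon$-optimal policy with probability at least $3/4$.*

*Proof.* As functions of $m$, the probabilities of rollout events span a space of dimension $R$. In the first setting $R\le(H+1)^d$, and in the second $R\le N$. Choose $R$ of these functions whose determinant has at least half the largest possible modulus. By Cramer's rule, every event probability is a combination of them with coefficients in $[-2,2]$ (Awerbuch & Kleinberg, 2008).

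Put $\eta=e^{-\Lambda T/H}$. By Hoeffding's inequality, $O(R^3\eta^{-2}\log 2R)$ rollouts estimate all $R$ probabilities under $\mu$ to within $\eta/(4R)$, with probability at least $3/4$. Choose any posterior $\nu$ that matches the estimates to this accuracy. Its $H$-step distance from $\mu$ is at most $\eta$. By the theorem and (1), every policy's values under $\mu$ and $\nu$ differ by at most $\varepsilon/4$. Output an $\varepsilon/2$-optimal policy for $\nu$. ∎

The example of Section 3 belongs to both settings, with $N\le\sqrt T$. For fixed $\varepsilon\le0.4$, the threshold and the exponent in Corollary 1 are therefore optimal up to polylogarithmic factors.

## 5 Discussion

**Practical implications.**

- *Choosing the horizon.* With polynomially many rollouts, $H=\Omega(T/\log T)$ is necessary in the worst case. No change of critic or backup rule avoids this, which supports the long horizons of Ni et al. (2026).
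- *Validating an ensemble.* Perfect predictions over fewer than about $\sqrt T$ steps do not certify its $T$-step predictions. Above that threshold, the required accuracy is $\exp(-\widetilde\Theta(T/H))$.

**Conclusion.** The Bayesian objective depends on correlations between transitions from the same model. Correlations of order about $\sqrt T$ determine it, and recovering it from those of order $H$ costs exponentially in $T/H$.

**Limitations and future work.** Our results are statistical, and we do not claim that the learner in Corollary 1 is computationally efficient. The lower bound concerns learners that see rollouts, not those that can read the ensemble's parameters. The logarithmic factors are large. In particular, it is open whether Theorem 2 holds with $\Lambda$ polynomial in $d$ and $\log(T/\varepsilon)$.

## A Related Work

**Rollout length and approximate posteriors.** Sims et al. (2024) and Ni et al. (2026) bound the effect of an untrained critic at the end of a rollout. Their bounds concern Bellman backups, whereas Theorem 1 concerns all learners. Wen et al. (2021) show that joint predictions, and not only marginal ones, matter for decisions. Theorems 2 and 3 identify the order of joint prediction required. Simchowitz et al. (2021) control decisions through the total variation between priors, which equals one between a finite ensemble and a continuous posterior.

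**The one-coin case.** Li et al. (2015) recover a distribution of coin biases to transport distance $O(1/H)$ from $\exp(O(H))$ groups of $H$ tosses. See also Tian et al. (2017) and Vinayak et al. (2019). Bogdanov et al. (2019) prove that symmetric distributions on sufficiently long bit strings that agree on $H$ bits are $O(T^{3/2})e^{-\Omega(H^2/T)}$-close on $T$ bits. They also prove weight-degree trade-offs of the form $\exp(\widetilde\Theta(T/H))$, extending Servedio et al. (2012). These are the closest antecedents of our law. Theorem 1 uses the same moment-matching principle as the lower bounds of Rabani et al. (2014).

**General mixtures.** Exact identification of an $N$-point mixture takes groups of size $2N-1$ (Rabani et al., 2014; Vandermeulen & Scott, 2019). For latent bandits, Kwon et al. (2022) match moments of order $\min(2N-1,T)$. For mixtures in a $k$-dimensional subspace, Li et al. (2015) reach transport distance $\varepsilon$ with groups of size $\widetilde O(k^{11}/\varepsilon^{10})$. Since $T=O(\varepsilon^{-2}\log(N/\varepsilon))$ samples locate a member to total variation $\varepsilon$, Theorem 3 implies that groups of size $\varepsilon^{-1}\operatorname{polylog}(N/\varepsilon)$ determine an $N$-point mixture to transport distance $O(\varepsilon)$ on any domain. We know of no earlier square-root law that is dimension-free or that holds for mixtures of controlled Markov chains.

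## B Proof of Theorem 2

Constants in this appendix depend only on $d$. A combination $\sum_i c_if_i$ has *weight* $\sum_i|c_i|$, and approximations are uniform. For vectors, we write $|b|=\sum_jb_j$ and $q^b=\prod_jq_j^{b_j}$.

Fix $I\le d$ and integers $1\le l_1,\dots,l_I\le d$. Let $\mathcal Q=\{q\in\mathbb R_{\ge0}^I:|q|\le1\}$ and $\mathcal L=\prod_j l_j\mathbb Z_{\ge0}$. For $b\in\mathbb R^I_{\ge0}$, define

$$
F_b(q)=\frac{q^b}{\max_{\mathcal Q}q^b}=\prod_{j:\,b_j>0}\Big(\frac{q_j|b|}{b_j}\Big)^{b_j}.
$$

### B.1 Main Argument

**Step 1: Reduce to count vectors.** View the $d$ tuples $e=(s,a,r,s')$ as edges and a model as a vector $(m_e)$. Fix a policy. A trajectory with edge counts $n$ has probability $m^n$ times a factor independent of $m$. Let $w(n)$ be the sum of these factors over $T$-step trajectories with counts $n$. Then $w(n)m^n\le1$ for every model, and the total variation distance to be bounded is

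$$
\frac12\sum_n\Big|\int w(n)\,m^n\,d(\mu-\nu)\Big|. \tag{2}
$$

There are at most $(T+1)^d$ terms. Fix one, and a trajectory with those counts.

**Step 2: Extract cycles.** Cut the trajectory at its first visit to each state and erase loops in each piece. What remains is a walk from $s_0$, of length at most $|\mathcal S|^2$, through every visited state. The erased edges form a sum of simple cycles.

By Carathéodory's theorem, this sum is a nonnegative real combination of at most $d$ of those cycles. The fractional parts of the coefficients contribute an integer circulation of size at most $d|\mathcal S|$. Split it into cycles and splice them into the short walk. We obtain

$$
n=n^0+n',\qquad n'=\sum_{j=1}^Iv_jc_j,\qquad |n^0|\le2d^2,\qquad I\le d.
$$

Here the $v_j$ are positive integers and $c_j$ is a simple cycle of length $l_j$. Adding any nonnegative integer combination of the $c_j$ to $n^0$ again gives the counts of a walk from $s_0$. If $I=0$, Lemma 3 bounds this term of (2) directly, so assume $I\ge1$.

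**Step 3: Map models into the simplex.** Let $\hat m$ be the empirical model of the counts $n'$, extended arbitrarily to unused pairs. Put $k_j=v_jl_j$, so that $k\in\mathcal L$ and $|k|=|n'|\le T$. Define

$$
q_j(m)=\frac{k_j}{|k|}\Big(\frac{m^{c_j}}{\hat m^{c_j}}\Big)^{1/l_j}.
$$

For an edge $e$ leaving the pair $(s,a)$, the ratio $n'_e/\hat m_e$ equals the total count of that pair. The arithmetic-geometric mean inequality therefore gives

$$
\sum_jq_j(m)\le\frac1{|k|}\sum_{e:\,n'_e>0}\frac{n'_e}{\hat m_e}\,m_e\le1.
$$

Moreover, $F_k(q(m))=m^{n'}/\hat m^{n'}$. Hence $w(n)m^n=\kappa\,m^{n^0}F_k(q(m))$ for some $\kappa$ independent of $m$. Evaluate this at the model that mixes $\hat m$ with the uniform model in proportions $1-1/T$ and $1/T$. Since $w(n)m^n\le1$, we get $\kappa\le4(dT)^{2d^2}$.

**Step 4: Extrapolate.** Let $\lambda=C\log(T/\varepsilon)$ for a large constant $C$. Apply Lemma 1 with $i=I$, $t=T$ and $h=H/2$, so that $V=O(T\log^{d+1}(T/\varepsilon))$. For large $C_d$ we have $h^2\ge V$ and $h\ge2d^2$.

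For $a\in\mathcal L$ with $|a|\le h$, the function $m^{n^0}F_a(q(m))$ is at most $1$. It is also a multiple of the monomial of a walk of length at most $H$. Lemma 3 thus applies to it, and summing (2) gives

$$
\delta_T\le T^{O(1)}\big(e^{-\lambda}+e^{2V/H}\delta_H\big).
$$

The first term is at most $\varepsilon/2$ for large $C$. Since $T/H\ge1$, the second is at most $\varepsilon/2$ for large $C_d$. ∎

### B.2 Auxiliary Lemmas for Theorem 2

We use the following fact (Newman & Rivlin, 1976; Sachdeva & Vishnoi, 2014). For integers $n\ge D\ge1$,

$$
u^n\text{ is within }2e^{-D^2/(2n)}\text{ on }[0,1]\text{ of a combination of }u^D,\dots,u^{2D}\text{ of weight at most }3^D. \tag{3}
$$

Indeed, $u^{n-D}$ is the expectation of the Chebyshev polynomial of degree $|Z|$ at $u$, where $Z$ is a sum of $n-D$ random signs. Discard the terms with $|Z|>D$ by Hoeffding's inequality and multiply by $u^D$. The Chebyshev polynomial of degree $j$ has weight at most $3^j$ over monomials, by its recurrence.

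**Lemma 1 (Extrapolation on the simplex).** *For $0\le i\le I$ there is a constant $A_i$ with the following property. Let $\lambda\ge1$ and $1\le t\le T$, and let $k\in\mathcal L$ have $|k|\le t$ and at most $i$ coordinates larger than $\lambda$. Put $\ell=\log(eT)$ and $V=A_i\ell^i\lambda t$. If $h\ge\sqrt V$, then $F_k$ is within $e^{-\lambda}$ of a combination of $\{F_a:a\in\mathcal L,\ |a|\le h\}$ of weight at most $e^{V/h}$.*

*Proof.* There is nothing to prove if $|k|\le h$. This covers $i=0$ with $A_0=I$, because then $|k|^2\le I\lambda t$.

We proceed by induction on $i$, and assume $t\ge|k|>h$. Taking $A_i\ge2I$ gives $h\ge2I\lambda$. Write $k=k'+k''$, where $k'\ne0$ holds the coordinates larger than $\lambda$, and let $k_*$ be the smallest of those coordinates. Then

$$
F_k=\kappa\,q^{k''}F_{k'},\qquad \kappa=\Big(\frac{|k|}{|k'|}\Big)^{|k'|}\prod_{j:\,k_j''>0}\Big(\frac{|k|}{k_j}\Big)^{k_j}\le(eT)^{|k''|}\le e^{I\ell\lambda}.
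$$

Put $\lambda'=(I+3)\ell\lambda$, so that $3\kappa e^{-\lambda'}\le e^{-\lambda}/2$. With $C_*$ from Lemma 2, set

$$
A=9C_*+I,\qquad \alpha=\max\Big\{\frac h{16t},\ \sqrt{\frac{A\lambda'}{k_*}}\Big\}.
$$

If $\alpha>1/16$, then $k_*<256A\lambda'$, and the induction hypothesis with $256A\lambda'$ in place of $\lambda$ finishes the proof. Assume from now on that $\alpha\le1/16$.

**Step 1: Shrink the large coordinates.** Let $D=\lceil2\lambda'/\alpha\rceil$ and $n=\lfloor D/\alpha\rfloor$, so that $\alpha\le D/n\le2\alpha$. Apply (3) to $u=F_{k'/n}$. Then $F_{k'}=u^n$ is within $2e^{-\lambda'}$ of a combination, of weight at most $3^D$, of functions $F_b$ with $\alpha k'\le b\le4\alpha k'$.

**Step 2: Round to the lattice.** The nonzero coordinates of each such $b$ are at least $\alpha k_*\ge A\lambda'/\alpha\ge3C_*D$. Apply Lemma 2 with $3D$ in place of $D$. This adds an error of at most $3^De^{-3D}\le e^{-\lambda'}$.

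Now multiply by $\kappa q^{k''}$. Each $q^{k''}F_a$ equals $F_{k''+a}$ times a number in $[0,1]$. Thus, for a constant $C'$, the function $F_k$ is within $e^{-\lambda}/2$ of a combination of weight at most $e^{C'\lambda'/\alpha}$ of functions

$$
F_{k''+a},\qquad a\in\mathcal L,\quad a\le8\alpha k'.
$$

Since $\alpha\ge h/(16t)$, this weight is $\exp(O(\ell\lambda t/h))$.

**Step 3: Stop or recurse.** If $\alpha=h/(16t)$, then $|k''+a|\le I\lambda+h/2\le h$ and we are done.

Otherwise $\alpha k_*=A\lambda'/\alpha$. Put $\lambda''=(C'+8A+2)\lambda'/\alpha$ and $t''=9\alpha t\le t$. The coordinate that was $k_*$ is now at most $8\alpha k_*\le\lambda''$, so at most $i-1$ coordinates of $k''+a$ exceed $\lambda''$. Also $I\lambda\le\alpha k_*\le\alpha t$, so $t''\ge1$ and $|k''+a|\le t''$. Finally, $\lambda''t''=O(\ell\lambda t)$.

For large $A_i$, the induction hypothesis with $(\lambda'',t'')$ therefore applies to every $F_{k''+a}$. It adds an error of at most $e^{C'\lambda'/\alpha-\lambda''}\le e^{-\lambda}/2$ and multiplies the weight by $\exp(O(\ell^i\lambda t/h))$. ∎

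**Lemma 2 (Rounding exponents).** *There is a constant $C_*$ such that, if $D\ge1$ is an integer and every nonzero coordinate of $b$ is at least $C_*D$, then $F_b$ is within $e^{-D}$ of a combination of $\{F_a:a\in\mathcal L,\ a\le2b\}$ of weight at most $e^{C_*D}$.*

*Proof.* On the support of $b$, put $x_j=q_j|b|/b_j$. Then $F_b=\prod_jx_j^{b_j}$, and $\prod_je^{b_j(1-x_j)}\ge1$ on $\mathcal Q$. Hence any product $\prod_j\varphi_j(x_j)$ is bounded on $\mathcal Q$ by $\prod_j\|\varphi_j\|_j$, where

$$
\|\varphi\|_j=\sup_{x\ge0}|\varphi(x)|\,e^{b_j(1-x)}.
$$

Fix $j$ and drop the index. Direct maximization gives $\|x^a\|=e^{a\log(a/b)-a+b}\le e^{(a-b)^2/b}$.

Write $b=a_0+\beta l$ with $a_0\in l\mathbb Z_{\ge0}$ and $0\le\beta<1$. Let $P$ be the Taylor polynomial of degree $D'$ of $v^\beta$ at $v=1$, whose Taylor coefficients have modulus at most $1$. Put $\varphi(x)=x^{a_0}P(x^l)$. If $b\ge lD'$, then $\varphi$ is a combination, of weight at most $2^{D'+1}$, of monomials $x^a$ with $a\in l\mathbb Z_{\ge0}$, $a\le2b$ and $\|x^a\|\le e^{lD'}$.

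To bound the error, note that $x^{a_0}e^{b(1-x)}\le e^l(xe^{1-x})^{a_0}$.

- If $|x^l-1|\le1/2$, this factor is at most $e^l$, and the Taylor remainder is at most $2^{-D'}$.
- Otherwise the factor is at most $e^le^{-ca_0\max(1,x)}$ for some $c=c(l)>0$, and the remainder is at most $(D'+2)\max(1,x)^{lD'}$.

Thus $\|x^b-\varphi\|\le e^l2^{-D'}$ once $b/D'$ exceeds a constant. Take $D'$ to be a large constant multiple of $D$ and multiply over $j$. Since $\|x^b\|=1$, the total error is at most $e^{-D}$. Each resulting monomial equals $F_a$ times its maximum on $\mathcal Q$, which is $e^{O(D)}$. ∎

**Lemma 3 (Short monomials are observable).** *Let $n$ be the counts of a walk from $s_0$ of length at most $H$. If $0\le\kappa m^n\le1$ for every model $m$, then $|\int\kappa m^n\,d(\mu-\nu)|\le(H+1)^{2d}\delta_H(\mu,\nu)$.*

*Proof.* Let $\pi$ and $\hat m$ be the empirical stationary policy and the empirical model of $n$. Under $\pi$, the first $|n|$ transitions have counts $n$ with probability $wm^n$, where $w$ does not depend on $m$. It suffices to show $w\hat m^n\ge(H+1)^{-2d}$, since then $\kappa\le(H+1)^{2d}w$.

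We use the last-exit argument of van Aardenne-Ehrenfest and de Bruijn (1951). Generate the chain of $(\pi,\hat m)$ from an i.i.d. stack of outgoing edges at each state. Let $n_s$ be the number of departures from $s$ in the given walk. Require that the first $n_s$ entries at each $s$ have the counts prescribed by $n$, and that the last of them is the walk's last exit from $s$. The prescribed counts are a mode of their multinomial law. Given them, the last entry is correct with probability at least $1/n_s$. So all requirements hold with probability at least $(H+1)^{-d-|\mathcal S|}\ge(H+1)^{-2d}$.

On this event, follow the truncated stacks from $s_0$ until no move is possible. By degree balance, this happens at the endpoint $v$ of the given walk. The unused edges then form a circulation that avoids $v$. If a state has an unused edge, its last exit is unused, so the head of that exit also has an unused edge. Successive last exits lead to $v$, a contradiction. Hence every edge is used, and the counts equal $n$. ∎

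## C Proof of Theorem 3

Constants in this appendix are absolute, and $\ell=\log(NT/\varepsilon)$. A function on $\mathfrak M$ has *weight $B$ over* a family $\mathcal F$ if it lies in $B$ times the closed convex hull of $\pm\mathcal F$.

A *$q$-query function* maps $m$ to the expectation of a $[-1,1]$-valued statistic of a possibly randomized branching rollout with at most $q$ queries. Query counts add under products. An $H$-query function $f$ satisfies $|\int f\,d(\mu-\nu)|\le2\bar\delta_H$.

Let $\rho=c_0/\sqrt{T\log T}$, with $c_0>0$ small. Call two models $m,c$ *close* if $|\sqrt{m(E\mid x)}-\sqrt{c(E\mid x)}|\le\rho$ for every pair $x$ and event $E$, and *far* otherwise.

For $\omega\ge1$, let $\mathcal G_\omega$ be the set of even functions that are real on $\mathbb R$, holomorphic near the strip $|\operatorname{Im}z|\le1/\omega$, and bounded by $1$ on that strip. This set is closed under products.

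### C.1 Main Argument

Let $f(m)$ be the probability of an event of a branching rollout of horizon $T$. We show that $|\int f\,d(\mu-\nu)|\le\varepsilon$.

**Step 1: Expand locally.** By Lemma 5 with $q=O(\ell)$, each $c\in\mathfrak M$ has a function $p_c$ that is within $\varepsilon/16$ of $f$ on models close to $c$. It has weight $B_0=e^{O(\ell^2)}$ over $q$-query functions. Put $\eta=\varepsilon/(16(N+1)(B_0+1))$.

**Step 2: Build a partition of unity.** For each far pair in $\mathfrak M$, choose a witness $(x_j,E_j)$. This gives $M\le N^2$ functions $z_j(m)=\sqrt{m(E_j\mid x_j)}$. Set

$$
R=(1+2M)\log(1/\eta),\qquad \omega=\rho^{-1}\log(2R/\eta)=O(\ell^{5/2}\sqrt T).
$$

For $c\in\mathfrak M$, define

$$
w_{c,j}(z)=\frac{\cosh\omega z}{\cosh\omega z_j(c)}+\frac{\cosh\omega z_j(c)}{\cosh\omega z},\qquad W_c=1+\sum_{j=1}^Mw_{c,j}(z_j),\qquad Y_c=e^{-R/W_c}.
$$

Then $Y_c(c)=\eta$. If $m$ is far from $c$, then $W_c(m)\ge e^{\omega\rho}/2$, so $1-Y_c(m)\le\eta$.

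Order $\mathfrak M$ and put $\psi_c=(1-Y_c)\prod_{c'<c}Y_{c'}\ge0$. On $\mathfrak M$ we have $\sum_c\psi_c=1-\prod_cY_c\in[1-\eta,1]$, and $\psi_c\le\eta$ on models far from $c$. Therefore

$$
\Big|f-\sum_c\psi_cp_c\Big|\le\eta+\frac\varepsilon{16}+N\eta(1+B_0)\le\frac\varepsilon8\quad\text{on }\mathfrak M. \tag{4}
$$

**Step 3: Make the partition sparse.** Each $\psi_c$ is a difference of two products of the functions $Y_{c'}$. By Lemma 4, it has weight $e^{O(\ell^2)}$ over products of at most $k=O(\ell)$ powers $Y_{c'}^n$ with $n\le N^{O(1)}$.

For $a,W>0$, termwise integration gives

$$
e^{-a/W}=1-\int_0^\infty a\,\phi(au)\,e^{-uW}\,du,\qquad \phi(v)=\sum_{i\ge0}\frac{(-v)^i}{i!\,(i+1)!}.
$$

Here $\phi(v)=J_1(2\sqrt v)/\sqrt v$, so the Bessel bound $|J_1(x)|\le|x|/2$ gives $|\phi|\le1$. Moreover, $e^{-uW_c}=e^{-u}\prod_je^{-uw_{c,j}(z_j)}$. Each $e^{-uw_{c,j}}$ lies in $\mathcal G_\omega$, because $\cosh\omega z$ has positive real part on the strip.

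Thus $Y_c^n$ has weight $1+nR$ over products $\prod_{j\le M}g_j(z_j)$ with $g_j\in\mathcal G_\omega$. This family is closed under multiplication, so a product of $k$ such powers has weight $e^{O(\ell^2)}$ over it. Now apply Lemma 4 again, to each $\prod_jg_j(z_j)$, noting that powers of $g_j$ remain in $\mathcal G_\omega$. We conclude that $\psi_c$ has weight $B_1=e^{O(\ell^2)}$ over the sparse products

$$
G=\prod_{j\in U}g_j(z_j),\qquad |U|\le k,\quad g_j\in\mathcal G_\omega .
$$

**Step 4: Estimate a sparse product in one rollout.** Set

$$
\eta'=\frac{\varepsilon}{16kNB_0B_1},\qquad D=\Big\lceil\omega\log\frac{2\omega}{\eta'}\Big\rceil=O(\ell^{9/2}\sqrt T),\qquad n=\Big\lfloor\frac H{2k}\Big\rfloor.
$$

Since $H\ge\sqrt C\,\ell^{11/2}\sqrt T$, for large $C$ we have $n\ge2D$ and $q\le H/2$. By Lemma 6, $n$ queries at $x_j$ estimate $g_j(z_j)$ with bias at most $\eta'$, through a statistic bounded by $B_2=2(D+1)(n+1)e^{D^2/n}$.

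Hence, for every $q$-query function $\varphi$, the product $G\varphi$ is within $2k\eta'$ of $B_2^k$ times an $H$-query function. Combining this with (4),

$$
\Big|\int f\,d(\mu-\nu)\Big|\le\frac\varepsilon4+NB_0B_1\big(4k\eta'+2B_2^k\bar\delta_H\big)\le\frac\varepsilon2+\bar\delta_H\exp\Big(O\Big(\ell^2+\frac{k^2D^2}H\Big)\Big).
$$

The exponent is $O(\ell^{11}T/H)$, so the right side is at most $\varepsilon$ for large $C$. ∎

### C.2 Auxiliary Lemmas for Theorem 3

The first lemma is what removes the dimension. It is related in spirit to partial identification (Wigderson & Yehudayoff, 2012), which describes $N$ binary strings through logarithmically many coordinates each, but it applies to arbitrary real functions.

**Lemma 4 (Sparsifying products).** *Let $y_1,\dots,y_M$ be real functions on $N$ points, with $M\le N^2$. Then $\prod_jy_j$ has weight $e^{O(\log^2N)}$ over monomials that involve at most $k=\lceil64\log(N+1)\rceil$ of the $y_j$, with exponents at most $N^{O(1)}$.*

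*Proof.* Consider a monomial $\prod_{j\in U}y_j^{n_j}$ with $|U|>k$. For $V\subseteq U$, write $y_V=\prod_{j\in V}y_j^{n_j}$.

Draw subsets $V_0,\dots,V_N$ of $U$ independently and uniformly. For $a\ne b$, Hoeffding's inequality gives $\Pr(|V_a\setminus V_b|<|U|/8)\le e^{-|U|/32}<(N+1)^{-2}$. We can therefore fix subsets with $|V_a\setminus V_b|\ge|U|/8$ for all $a\ne b$.

The $N+1$ functions $y_{V_b}$ are linearly dependent. Dividing a dependence by its largest coefficient gives an index $a$ with $y_{V_a}=\sum_{b\ne a}\lambda_by_{V_b}$ and $|\lambda_b|\le1$. Multiplying by $y_{U\setminus V_a}$ yields

$$
y_U=\sum_{b\ne a}\lambda_b\,y_{U\setminus V_a}\,y_{V_b}.
$$

The $b$-th term omits the variables in $V_a\setminus V_b$. So this step shrinks the support by a factor $7/8$, at most doubles the exponents, and multiplies the weight by at most $N$. After $O(\log N)$ rounds, every support has size at most $k$. ∎

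**Lemma 5 (Local expansion).** *For a $T$-query function $f$, a model $c$ and an integer $q\ge1$, there is a function $p_c$ of weight $(2T+1)^q$ over $q$-query functions such that $|f(m)-p_c(m)|\le e^{18}2^{-q}$ whenever $m$ is close to $c$.*

*Proof.* **Step 1: Close models have small Hellinger distance.** This is a dyadic quantization argument, as in Pensia et al. (2024). Fix $x$, and let $a,b$ be densities of $c(\cdot\mid x)$ and $m(\cdot\mid x)$. We split the integral $\int(\sqrt b-\sqrt a)^2$ into regions.

The region $E=\{\sqrt b\ge2\sqrt a\}$ contributes at most $m(E\mid x)$, which is at most $4\rho^2$ by closeness. For $i\ge0$, the region $E_i=\{1+2^{-i-1}\le\sqrt{b/a}<1+2^{-i}\}$ contributes at most $4^{-i}c(E_i\mid x)$, which is at most $\min(4\rho^2,4^{-i})$ by closeness. Summing, and treating $b<a$ symmetrically, gives for small $c_0$

$$
\int(\sqrt b-\sqrt a)^2=O(\rho^2\log(2/\rho))\le1/T.
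$$

**Step 2: Bound the complex extension.** For $a,b\ge0$ and complex $\zeta$ with $|\zeta|=2$,

$$
|a+\zeta(b-a)|\le a+(b-a)\operatorname{Re}\zeta+18(\sqrt b-\sqrt a)^2.
$$

For $b\le4a$ with $a>0$, this follows from $|v|\le(|v|^2+a^2)/(2a)$. For $b>4a$, it follows from the triangle inequality and $4b\le16(\sqrt b-\sqrt a)^2$.

Hence the complex kernel $c+\zeta(m-c)$ has total variation norm at most $1+18/T$ at every $x$. Substitute it into the $T$-fold integral that defines $f$. The result is a polynomial in $\zeta$ that equals $f(m)$ at $\zeta=1$ and is bounded by $e^{18}$ on $|\zeta|=2$. Let $p_c(m)$ be the sum of its coefficients of degree at most $q$. Cauchy's estimate gives the stated error.

**Step 3: Count queries.** The coefficient of $\zeta^j$ is a sum of $\binom Tj$ integrals, each using $m-c$ at $j$ steps and $c$ at the others. Expanding the differences splits each into $2^j$ signed terms. Each term is a $j$-query function, since the steps that use $c$ can be simulated. Finally, $\sum_{j\le q}\binom Tj2^j\le(2T+1)^q$. ∎

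**Lemma 6 (One coin).** *Let $g\in\mathcal G_\omega$, and let $D\ge1$ and $n\ge2D$ be integers. There is a function $u$ on $\{0,\dots,n\}$ with $|u|\le2(D+1)(n+1)e^{D^2/n}$ such that, for all $p\in[0,1]$,*

$$
\big|\mathbb E\,u(\mathrm{Bin}(n,p))-g(\sqrt p)\big|\le2\omega e^{-D/\omega}.
$$

*Proof.* The function $g(\sin\theta)$ is even and $\pi$-periodic. It is holomorphic and bounded by $1$ for $|\operatorname{Im}\theta|\le1/(2\omega)$. So it equals $\sum_{j\ge0}a_j\cos2j\theta$ with $|a_j|\le2e^{-j/\omega}$, and truncating at $j=D$ gives the stated error.

It remains to estimate $\cos2j\theta$ without bias, for $j\le D$ and $p=\sin^2\theta$, by a statistic bounded by $(n+1)e^{j^2/n}$. A bound of this form appears in Vinayak et al. (2019), and we include a proof. Expand

$$
Q(X,Y)=\tfrac12\big[(Y+\mathrm iX)^{2j}+(Y-\mathrm iX)^{2j}\big](X^2+Y^2)^{n-j}=\sum_{v=0}^nb_v\tbinom nvX^{2v}Y^{2n-2v}.
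$$

Setting $(X,Y)=(\sin\theta,\cos\theta)$ shows that $\mathbb E\,b_{\mathrm{Bin}(n,p)}=\cos2j\theta$.

For complex $X,Y$ with $|X|^2+|Y|^2=1$, we have $|Y\pm\mathrm iX|^2=1\pm t$ for some $t\in[-1,1]$. Thus

$$
|Q(X,Y)|\le\max_{0\le t\le1}(1+t)^j(1-t^2)^{(n-j)/2}\le e^{j^2/(2(n-j))}\le e^{j^2/n}.
$$

Cauchy's estimate with $|X|^2=v/n$ gives $|b_v|\Pr(\mathrm{Bin}(n,v/n)=v)\le e^{j^2/n}$. This probability is at least $1/(n+1)$, because $v$ is a mode. ∎
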